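# THE DECENTRALIZED ADMM MATCHES EVERY STABLE STATIONARY GOSSIP METHOD WITH ONE ORACLE CALL PER ITERATION, UP TO A CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many algorithms for decentralized consensus optimization are stationary: all agents repeat one linear recursion with constant coefficients and make one gradient or proximal evaluation per iteration. This paper compares the alternating direction method of multipliers (ADMM) with all such methods that stay bounded over a range of spectral gaps and curvatures, whatever their memory, message size and number of gossip rounds. Speed is the worst-case asymptotic linear rate per communication round over $m$-strongly convex, $M$-smooth local functions with $M\ge 2m$. On each network and function class in a method's range, the tuned ADMM is as fast up to a universal constant. If the method's stability needs no lower bound on strong convexity, the ADMM need not be retuned: one predetermined schedule of penalties matches the method on all these networks and classes simultaneously. A single penalty suffices if the method also needs no upper bound on smoothness, or reduces to gradient descent on one agent.

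***Index Terms***— Network consensus optimization, alternating direction method of multipliers, lower bounds, parameter tuning

## 1. INTRODUCTION

In *decentralized consensus optimization*, $L$ agents that communicate only with their neighbors solve

$$\min_{\tilde x\in\mathbb R^N}\ \sum_{i=1}^L f_i(\tilde x),\tag{1}$$

where $f_i$ is private to agent $i$. Shi, Ling, Yuan, Wu and Yin [1] proved that the ADMM solves (1) at a linear rate. They bounded this rate in terms of the network, the functions and the penalty, and they left a better choice of the penalty open. Many competitors have appeared since, including EXTRA [2], NIDS [3], gradient tracking [4] and accelerated methods [5].

Complexity theory ranks these methods by their rate on the hardest network, after tuning to the exact problem constants. A deployed method, however, has fixed parameters and meets many networks and functions. It has a whole profile of rates, one for each setting. Could a cleverer recursion beat the ADMM on particular networks, or be fast in many settings at once? For a broad family of recursions we show that it cannot, beyond a constant factor.

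### 1.1. Our Contributions

We consider stationary linear gossip methods with one oracle call per iteration. We assume that their iterates stay bounded on quadratics whenever the spectral gap is at least $\gamma_0$ and the curvatures lie in $(m_0,M_0)$. All comparisons concern asymptotic rates per communication round, in settings within this range that have $M\ge2m$. The constants are universal but large.

The benchmark is the ADMM with penalty $c$, whose rate on a network with gap $\gamma$ is of order $\min\{m/c,\,c\gamma/M\}$ (Theorem 1). The main contributions are as follows.

First, no method in the family has a rate above order $\sqrt{\gamma m/M}$ on *any* network in its range (Theorem 2). The tuned ADMM is therefore optimal in this family network by network.

Second, when $m_0=0$, the ADMM matches the method's entire profile with a choice of penalties that depends on the method alone. One explicit penalty suffices if $M_0=\infty$, or if the method is gradient descent on a single agent (Theorem 3). In general a predetermined schedule suffices (Theorem 4).

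Third, when $m_0=0$, sensitivity to tuning cannot be designed away. A method is nearly optimal only when $\sqrt{mM/\gamma}$ lies in one of two windows, and outside them it loses a polynomial factor. The ADMM with one universal schedule loses only a squared logarithm (Corollary 1).

### 1.2. Related Work

On regular graphs, the rate guaranteed in [1] has order $\min\{\gamma,\sqrt\gamma\,m/M\}$. The dependence on $M/m$ was improved in [6]. Exact rates for averaging, and local rates, were obtained by spectral analysis [7, 8, 9]. These works study variants of the ADMM and do not bound other algorithms.

The closest lower bound is due to Scaman et al. [10], building on [11]. For each gap, they exhibit one network on which every span algorithm needs order $\sqrt{M/(m\gamma)}\,\ln(1/\epsilon)$ rounds, and [5, 10] attain this order. Their algorithm class is larger than ours, but they note that the gap need not govern other networks, such as stars. Their bound also says nothing about one method in several settings.

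The description of algorithms as linear systems follows [12, 13]. For centralized stationary methods, lower bounds were derived from characteristic polynomials in [14] and from gain-margin theory in [15]. Lemma 1 is an argument of the latter kind. The cost of not knowing the strong convexity in centralized optimization is studied in [16]. Lyapunov functions with a primal-dual cross term appear in [17], and logarithmic grids for unknown parameters in [18].

The new ingredient here is Lemmas 2 and 3. Stability on two-agent problems with noncommuting Hessians ties a method's response to disagreement to its response on a single agent.

## 2. DECENTRALIZED CONSENSUS OPTIMIZATION

We use the following standing assumptions.

**Assumption 1.** The $L\ge2$ agents communicate through a symmetric gossip matrix $W$ with $0\preceq W\preceq I$. Its kernel is spanned by the all-ones vector, and $W_{ij}=0$ for distinct non-neighbors $i,j$. Its smallest nonzero eigenvalue is the gap $\gamma$.

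**Assumption 2.** Each $f_i$ is $m$-strongly convex with $M$-Lipschitz gradient, where $0<2m\le M<\infty$.

A *setting* is a triple $P=(W,m,M)$. Let $x\in\mathbb R^{LN}$ stack the local copies, let $f(x)=\sum_i f_i(x_i)$, and let $x^*$ stack $L$ copies of the minimizer of (1). We write $W$ also for $W\otimes I_N$. One communication round multiplies any number of stacked vectors by $W$.

The ADMM with penalty $c>0$ starts from $x^0=\alpha^0=0$ and iterates

$$\begin{aligned}&\nabla f(x^{k+1})+\alpha^k+cx^{k+1}-c(I-W)x^k=0,\\&\alpha^{k+1}=\alpha^k+cWx^{k+1}.\end{aligned}\tag{2}$$

Each iteration uses one proximal evaluation per agent and one round with one vector.

Given a probability distribution $\pi$ on the integers, the *ADMM with schedule $\pi$* runs in epochs $n=1,2,\dots$. In epoch $n$, for each $j$ with $|j|\le n^{1/4}$, it performs $\lfloor n\pi_j\rfloor$ iterations of (2) with $c=2^j$.

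A *stationary method* $\mathcal A$ stores a list $\xi^k$ of finitely many stacked vectors, starts from $\xi^0=0$, and iterates

$$x^k=q\,\xi^k-\tau g^k,\qquad g^k=\nabla f(x^k),\qquad \xi^{k+1}=A(W)\xi^k+B(W)g^k.\tag{3}$$

Here $q$ is a constant real row and $\tau\ge0$. The matrix $A(\lambda)$ and the column $B(\lambda)$ have real polynomial entries of degree at most $p$, with $p\ge1$. An iteration costs $p$ rounds. The oracle is a gradient if $\tau=0$ and a proximal map if $\tau>0$.

**Assumption 3.** There are $\gamma_0\in[0,1]$ and $0\le m_0<M_0\le\infty$ with the following property. For every gossip matrix with gap at least $\gamma_0$, and all quadratic local functions whose Hessian eigenvalues lie in $(m_0,M_0)$, the sequence $\{x^k\}$ is bounded.

A setting is *covered* by $\mathcal A$ if $\gamma\ge\gamma_0$, $m\ge m_0$ and $M\le M_0$. The *rate* of $\mathcal A$ in a setting is

$$R_{\mathcal A}(P)=\inf_f\ \liminf_{k\to\infty}\ \frac{-\ln\|x^k-x^*\|}{pk},\tag{4}$$

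where the infimum is over all $N$ and all functions that satisfy Assumption 2. We write $R_c$ and $R_\pi$ for the rates of the ADMM with penalty $c$ and with schedule $\pi$, taking $p=1$. Put

$$\theta(c)=\min\Big\{\frac mc,\frac{c\gamma}M\Big\},\qquad c_*=\sqrt{\frac{mM}\gamma},\qquad \theta_*=\theta(c_*)=\sqrt{\frac{\gamma m}M}.\tag{5}$$

The letter $C$ denotes universal constants, which may change from line to line.

The *symbol* of $\mathcal A$ is the rational function

$$T(\zeta,\lambda)=\tau-\zeta\,q\,(I-\zeta A(\lambda))^{-1}B(\lambda).\tag{6}$$

Its constant term in $\zeta$ is $\tau$, and its coefficient of $\zeta^k$ is a polynomial in $\lambda$ of degree at most $pk$. By (3), $\sum_kx^k\zeta^k=-T(\zeta,W)\sum_kg^k\zeta^k$. For $f(x)=\frac12x^THx-y^Tx$ this gives

$$(1-\zeta)\sum_kx^k\zeta^k=\big(I+T(\zeta,W)H\big)^{-1}T(\zeta,W)\,y.\tag{7}$$

**Remark 1.** On a $d$-regular graph, let $W$ be the Laplacian divided by $2d$. Then (2) is iteration (7) of [1] with penalty $c/(2d)$, and the graph condition number of [1] equals $\gamma^{-1/2}$. On an irregular graph, one first pads the degrees with self-loops.

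**Remark 2.** Up to an index shift, (2) has the form (3), with state $\big((I-W)x^k-\alpha^k/c,\ \alpha^k\big)$, $\tau=1/c$ and $p=1$. Its symbol is

$$T(1-s,\lambda)=\frac{s}{c\,(\lambda+(1-\lambda)s^2)}.$$

## 3. CONVERGENCE RATE ANALYSIS

Define

$$K(s)=1/T(1-s,0),\qquad D(s)=T(1-s,\gamma).$$

The function $K$ describes the method on a single agent and does not depend on the setting. The function $D$ describes the slowest disagreement mode. Fast convergence forces both to be small near $s=0$.

**Lemma 1.** Let $P$ be a setting and let $0<\delta\le pR_{\mathcal A}(P)$. Then $K$ takes no value in $[-M,-m]$ on the disc $|1-s|<e^\delta$. Moreover, $\delta<12$ and

$$|K(s)|\le\frac{16m|s|}\delta,\qquad |D(s)|\le\frac{16|s|}{M\delta}\qquad\text{for }|s|\le\frac\delta{12},\tag{8}$$

$$|K'(0)|\le\frac{8m}\delta,\qquad |D'(0)|\le\frac8{M\delta}.\tag{9}$$

*Proof.* Take $N=1$ and $H=hI$ with $h\in[m,M]$. Let $y$ be an eigenvector of $W$ with eigenvalue $\lambda\in\{0,\gamma\}$. Then $x^*=y/h$ if $\lambda=0$, and $x^*=0$ if $\lambda=\gamma$.

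The series $\sum_k(x^k-x^*)\zeta^k$ converges for $|\zeta|<e^\delta$. By (7), $T/(1+hT)$ is therefore holomorphic on this disc. Its value at $\zeta=1$ is $1/h$ for $\lambda=0$ and $0$ for $\lambda=\gamma$. Hence $K(0)=D(0)=0$. On $|1-s|<e^\delta$, the function $K$ omits $[-M,-m]$ and $D$ omits $[-1/m,-1/M]$. This disc contains $|s|<\delta$.

Let $F$ be meromorphic on $|s|<\delta$, with $F(0)=0$, and suppose that it omits $[-2a,-a]$ for some $a>0$. Then $\tilde F=2aF/(2a+F)$ is holomorphic and omits $(-\infty,-2a]$. The Koebe function $w/(1-w)^2$ maps the unit disc conformally onto the complement of $(-\infty,-\frac14]$. So the Schwarz lemma gives

$$\tilde F=\frac{8aw}{(1-w)^2}\qquad\text{with }|w(s)|\le|s|/\delta.$$

It follows that $|F'(0)|\le8a/\delta$. For $|s|\le\delta/12$ we get $|\tilde F|\le9.53\,a|s|/\delta\le0.8a$, and hence $|F|\le16a|s|/\delta$. Since $M\ge2m$, this applies to $K$ with $a=m$ and to $D$ with $a=1/M$, which proves (8) and (9).

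If $\delta\ge12$, then (8) applies at $s=1$, where $K=1/\tau$ and $D=\tau$. This gives $1\le256m/(M\delta^2)<1$, a contradiction. $\square$

We can now determine the benchmark.

**Theorem 1.** Under Assumptions 1 and 2, for every $c>0$ and every schedule $\pi$,

$$\frac{\theta(c)}{13}\le R_c(P)\le8\,\theta(c),\qquad R_\pi(P)\ge\frac1{13}\sum_j\pi_j\,\theta(2^j).\tag{10}$$

*Proof.* By Remark 2, $K'(0)=c$ and $D'(0)=1/(c\gamma)$. Thus (9) gives the upper bound.

For the lower bound, write $\theta=\theta(c)$, so that $\theta\le\sqrt\gamma\le1$. Let $S=I-W$, let $W^+$ be the pseudoinverse of $W$, and let $\Pi=W^+W$. Put $e^k=x^k-x^*$ and $a^k=\alpha^k+\nabla f(x^*)$. The vector $a^k$ lies in the range of $W$. Abbreviate

$$e=e^{k+1},\quad a=a^{k+1},\quad \Delta=e^{k+1}-e^k,\quad g=\nabla f(x^{k+1})-\nabla f(x^*).$$

Then (2) reads

$$g+a+cS\Delta=0,\qquad a-a^k=cWe.$$

Define

$$E^k=c\|e^k\|_S^2+\tfrac1c\|a^k\|^2_{W^+},\qquad V^k=E^k+\theta\langle Se^k,W^+a^k\rangle.$$

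The inner product has modulus at most $E^k/(2\sqrt\gamma)$, so $\frac12E^k\le V^k\le\frac32E^k$. Expanding the squares gives the energy identity underlying [1],

$$E^k-E^{k+1}=2\langle g,e\rangle+c\|\Delta\|_S^2+c\|e\|_W^2.\tag{11}$$

Adding the change in the cross term yields

$$V^k-V^{k+1}\ge2\langle g,e\rangle+c\|\Delta\|_S^2+\tfrac\theta c\|a\|^2_{W^+}+\tfrac\theta c\langle g,W^+a\rangle-\theta c\langle Se^k,\Pi e\rangle.$$

Co-coercivity gives $\|g\|^2\le M\langle g,e\rangle$. Since $\theta\le c\gamma/M$,

$$\tfrac\theta c|\langle g,W^+a\rangle|\le\tfrac\theta{2c}\|a\|^2_{W^+}+\tfrac12\langle g,e\rangle.$$

Since $\Pi$ commutes with $S$ and $\theta\le1$,

$$\theta c\langle Se^k,\Pi e\rangle\le\theta c\,(\|e\|_S+\|\Delta\|_S)\|e\|_S\le\tfrac54\theta c\|e\|_S^2+c\|\Delta\|_S^2.$$

Finally, $\langle g,e\rangle\ge m\|e\|^2\ge\theta c\|e\|_S^2$. Together these give

$$V^k-V^{k+1}\ge\tfrac\theta4E^{k+1}\ge\tfrac\theta6V^{k+1}.$$

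By (11), $m\|e^{k+1}\|^2\le V^k$. Since $\ln(1+\theta/6)\ge2\theta/13$, we obtain $R_c\ge\theta/13$.

Changing the penalty from $c$ to $c'$ multiplies $V$ by at most $3\max\{c/c',c'/c\}$. The first $n$ epochs of a schedule contain $(1+o(1))n^2/2$ iterations, and their penalty changes add only $O(n^{3/2})$ to $\ln V$. The fraction of iterations that use $2^j$ tends to $\pi_j$. This proves the last bound in (10). $\square$

For the ADMM, the two slopes in (9) are linked by $K'(0)D'(0)=1/\gamma$. The next two lemmas show that stability imposes a comparable link on every stationary method. Put

$$\beta=\frac1{M_0-m_0},\qquad U(\zeta,\lambda)=\frac{T(\zeta,\lambda)}{1+m_0T(\zeta,\lambda)}+\beta,$$

with $\beta=0$ if $M_0=\infty$.

**Lemma 2.** Let Assumption 3 hold, and let $P$ be covered with $R_{\mathcal A}(P)>0$. For $\lambda\in\{0\}\cup[\gamma,1]$, the function $U(\cdot,\lambda)$ is holomorphic on $|\zeta|<1$ and omits $(-\infty,0]$. With principal arguments,

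$$|\arg U(\zeta,0)-\arg U(\zeta,\lambda)|<\pi.\tag{12}$$

*Proof.* Fix $\lambda\in[\gamma,1]$ and a real symmetric positive definite $2\times2$ matrix $J$. Write

$$Z=J+\beta I,\qquad \bar H=m_0I+Z^{-1}=\begin{pmatrix}h_1&h_2\\h_2&h_3\end{pmatrix}.$$

The eigenvalues of $\bar H$ lie in $(m_0,M_0)$.

Take two agents with $N=2$ and gossip matrix $\frac\lambda2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Give the first agent the Hessian $\bar H$. Give the second the same matrix with $h_2$ replaced by $-h_2$. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors of $\mathbb R^2$. The plane spanned by $(\mathbf e_1,\mathbf e_1)$ and $(\mathbf e_2,-\mathbf e_2)$ is invariant under $H$ and $W$. In this basis they act as $\bar H$ and $\operatorname{diag}(0,\lambda)$.

On this plane, the matrix in (7) equals

$$Z-Z(\mathsf U+J)^{-1}Z,\qquad \mathsf U=\operatorname{diag}\big(U(\zeta,0),U(\zeta,\lambda)\big).$$

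Indeed, replacing $T$ by $T/(1+m_0T)$ and $\bar H$ by $Z^{-1}$ leaves that matrix unchanged, and the formula follows by inversion. The iterates are bounded for every $y$. Hence $(\mathsf U+J)^{-1}$ is holomorphic in the unit disc for every $J\succ0$.

Diagonal choices of $J$ show that both entries of $\mathsf U$ omit $(-\infty,0)$. By the open mapping theorem, a nonconstant entry also omits $0$ and $\infty$. The first entry is nonconstant because $T(0,0)$ is finite and $K(0)=0$. The two entries agree at $\zeta=0$, so their common value there is positive. This proves the first claim.

Suppose that the difference of arguments in (12) exceeds $\pi$ at some point. There we can write

$$U(\zeta,0)=u_0+iv_0,\qquad U(\zeta,\lambda)=u_1-iv_1,$$

with $v_0,v_1>0$ and $u_0v_1+u_1v_0<0$. Choose

$$J=\begin{pmatrix}tv_0-u_0&b\\b&tv_1-u_1\end{pmatrix},\qquad b^2=v_0v_1(t^2+1).$$

Then $\det J=-t(u_0v_1+u_1v_0)+u_0u_1-v_0v_1$, so $J\succ0$ for large $t$. But

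$$\det(\mathsf U+J)=v_0v_1(t+i)(t-i)-b^2=0,$$

a contradiction. Conjugating $\zeta$ excludes a difference below $-\pi$. The difference is harmonic and vanishes at $0$, so the maximum principle makes the inequality strict. $\square$

**Lemma 3.** Under the hypotheses of Lemma 2, for $0<s\le1$,

$$Q(s):=\frac{U(1-s,0)}{U(1-s,\gamma)}\le\max\Big\{\frac32,\ \frac{400\,p^2\gamma}{s^2}\Big\}.\tag{13}$$

*Proof.* We use the following form of Harnack's inequality. Let $F$ be holomorphic with positive real part in the unit disc, and real on the real axis. By the Poisson representation, $F(r)(1-r)/(1+r)$ is nonincreasing on $[0,1)$. Thus

$$F(1-s)\le\frac{2s'}s\,F(1-s')\qquad(0<s\le s'\le1).\tag{14}$$

For $\lambda\in[\gamma,1]$, (12) shows that $F_\lambda=\sqrt{U(\cdot,0)/U(\cdot,\lambda)}$ has positive real part. Therefore

$$\phi(\zeta,\lambda)=\frac{F_\lambda(\zeta)-1}{F_\lambda(\zeta)+1}=\sum_{k\ge1}\phi_k(\lambda)\zeta^k$$

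has modulus below $1$, and $|\phi_k|\le1$ on $[\gamma,1]$.

The power series whose $k$th coefficient has degree at most $pk$ in $\lambda$ form a ring. This ring is closed under inverses and square roots of series with positive constant term. So $\phi_k$ is a polynomial of degree at most $pk$. Also $\phi_k(0)=0$, because $F_0\equiv1$.

Let $s_*=\min\{1,8p\sqrt\gamma\}$. We claim that $Q\le\frac32$ on $[s_*,1]$. If $s_*=1$, this holds because $Q(1)=1$. Otherwise $\gamma<1/64$, and we use the Bernstein–Walsh argument [19]. The map

$$\lambda(w)=\gamma-(1-\gamma)\frac{(1-w)^2}{4w}$$

sends the unit circle onto $[\gamma,1]$ and the punctured closed unit disc onto $\mathbb C$. Each $\phi_k(\lambda(w))w^{pk}$ is a polynomial in $w$. It is bounded by $1$ on the unit circle, and hence on the disc.

For fixed $|z|<1$, the series $\sum_k\phi_k(\lambda(w))w^{pk}z^k$ therefore converges uniformly for $|w|\le1$. On the circle it equals $\phi(zw^p,\lambda(w))$. The maximum principle gives

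$$\Big|\sum_k\phi_k(\lambda(w))\zeta^k\Big|\le1\qquad\text{whenever }|\zeta|<|w|^p\le1.$$

If $|\lambda(w)|\le10\gamma$ and $|w|\le1$, then $(1-|w|)^2\le44\gamma/(1-\gamma)<49\gamma$. Hence $|w|^p\ge1-7p\sqrt\gamma$.

For $s\in[s_*,1]$, the series $\sum_k\phi_k(\lambda)(1-s)^k$ thus converges uniformly on the complex disc $|\lambda|\le10\gamma$. Its sum is bounded by $1$ and vanishes at $\lambda=0$. The Schwarz lemma gives $|\phi(1-s,\gamma)|\le1/10$. So $Q(s)\le(11/9)^2<\frac32$, as claimed.

For $s<s_*$, applying (14) to $F_\gamma$ gives $Q(s)\le6s_*^2/s^2\le384p^2\gamma/s^2$. $\square$

**Theorem 2.** Let $\mathcal A$ be a stationary method satisfying Assumption 3. In every covered setting,

$$R_{\mathcal A}(P)\le12000\,\theta_*\le C\,R_{c_*}(P).\tag{15}$$

*Proof.* We may assume that $R_{\mathcal A}(P)>0$. Put

$$\delta=pR_{\mathcal A}(P),\qquad\sigma=\delta/400.\tag{16}$$

By Lemma 1, $\delta$ is finite and $\sigma<0.03$. Moreover, $|K(\sigma)|\le m/25$ and $|D(\sigma)|\le1/(25M)$.

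On $(0,\sigma]$, the function $K$ is finite, and $U(1-s,0)=\beta+1/(K(s)+m_0)$ is finite and positive. So $K+m_0$ has constant sign there. This sign is positive. For $m_0>0$ this follows from $K(0)=0$. For $m_0=0$, a negative sign would send $U(1-s,0)$ to $-\infty$ as $s\downarrow0$.

Since $m_0\le m\le M/2$, we obtain

$$U(1-\sigma,0)\ge\frac1{1.04\,m}+\beta,\qquad U(1-\sigma,\gamma)\le\frac1{24M}+\beta.$$

Also $\beta\le1/(M-m)\le2/M\le1/m$. Hence $Q(\sigma)>\frac32$ and $U(1-\sigma,\gamma)\le2.1/M$. So the second term in (13) must be the larger one, and

$$\frac M\gamma\le840\,p^2\,\frac{K(\sigma)+m_0}{\sigma^2}.\tag{17}$$

Since $K(\sigma)+m_0\le1.04\,m$, this gives $\sigma\le30p\theta_*$, which is the first inequality in (15). The second follows from Theorem 1. $\square$

## 4. TUNING OF CONVERGENCE RATE

By Theorem 1, $c_*$ is the best penalty up to a constant factor. For regular graphs, the penalty recommended in equation (20) of [1] is at least $M/\sqrt\gamma=c_*\sqrt{M/m}$ in our normalization. Its worst-case rate is therefore smaller than the best one by a factor of at least order $\sqrt{M/m}$.

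Theorem 2 lets the ADMM choose a new penalty in each setting. We now require it to commit to its penalties before the setting is known, as the competing method commits to its coefficients.

**Theorem 3.** Let $\mathcal A$ be a stationary method satisfying Assumption 3 with $m_0=0$. Suppose that one of the following holds:

(a) $M_0=\infty$;

(b) on a single agent, that is, with $W=0$ in (3), the method is gradient descent with some step size $\nu>0$.

Then there is one penalty $c>0$ such that

$$R_{\mathcal A}(P)\le C\,R_c(P)\qquad\text{for all covered settings }P.\tag{18}$$

If $\mathcal A$ has a positive rate in some covered setting, one may take $c=pK'(0)$. In case (b) this is $p/\nu$.

*Proof.* Settings with $R_{\mathcal A}(P)\le0$ need no argument. In any other covered setting, use the notation (16).

In case (a), $U=T$ and $Q=1/(KD)$. Both $K$ and $D$ are positive on $(0,1]$ and vanish at $0$. Letting $s\downarrow0$ in (13) gives

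$$K'(0)\,D'(0)\ge\frac1{400\,p^2\gamma}.$$

So $c=pK'(0)$ is positive. The two bounds in (9) now give

$$R_{\mathcal A}(P)\le\frac{8m}c,\qquad R_{\mathcal A}(P)\le\frac{3200\,c\gamma}M.$$

In case (b), $T(\zeta,0)=\nu\zeta/(1-\zeta)$. Thus $K(s)=s/(\nu(1-s))$ and $c=p/\nu$. The bound $R_{\mathcal A}(P)\le8m/c$ again follows from (9). Substituting $K(\sigma)\le2\sigma/\nu$ in (17) gives $R_{\mathcal A}(P)\le Cc\gamma/M$.

In both cases $R_{\mathcal A}(P)\le C\theta(c)$, and Theorem 1 gives (18). $\square$

Gradient methods with momentum may satisfy neither (a) nor (b). The next theorem includes them.

**Theorem 4.** Let $\mathcal A$ be a stationary method satisfying Assumption 3 with $m_0=0$.

(i) For each $\eta\in(0,1]$, the values $c_*$ of all covered settings with $R_{\mathcal A}(P)\ge\eta\theta_*$ lie in the union of two intervals. In each interval, the ratio of the endpoints is at most $C\eta^{-8}$.

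(ii) There is one schedule $\pi$ such that $R_{\mathcal A}(P)\le C\,R_\pi(P)$ for all covered settings $P$.

*Proof.* (i) Call a covered setting *good* if $R_{\mathcal A}(P)\ge\eta\theta_*$. We may assume that one exists. For a good setting, use (16) and put

$$v=K(\sigma)/\sigma,\qquad\varepsilon=K(\sigma)/m\in(0,\tfrac1{25}].$$

Inequality (17) gives $c_*\le29pv/\sqrt\varepsilon$. Since $\theta_*=m/c_*$, we also have $R_{\mathcal A}/\theta_*=400\,\varepsilon c_*/(pv)$. Therefore

$$\varepsilon\ge\varepsilon_0:=\Big(\frac\eta{11600}\Big)^2,\qquad\frac\eta{16}\le\frac{c_*}{pv}\le\frac{29}{\sqrt{\varepsilon_0}}.$$

It thus suffices to place $v$ in two intervals with endpoint ratio at most $5000/\varepsilon_0^3$. By (8), every good setting satisfies

$$|K(s)|\le v|s|/\varepsilon_0\qquad\text{for }|s|\le32\sigma.\tag{19}$$

Choose a good setting whose value $\sigma_1$ is at least half the supremum of $\sigma$ over good settings. Put $v_1=K(\sigma_1)/\sigma_1$ and $G(z)=K(\sigma_1z)/K(\sigma_1)$. By (19), $|G(z)|\le|z|/\varepsilon_0$ for $|z|\le32$. Cauchy's estimates give

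$$G(z)=az+bz^2+r(z),\qquad|b|\le\frac1{\varepsilon_0},\qquad|r(z)|\le\frac{|z|^3}{\varepsilon_0}\quad(|z|\le1),\tag{20}$$

with $a,b$ real. Now apply (14) to $\sqrt{U(\cdot,0)}$. Using $U(1-s,0)=1/K(s)+1/M_0$ and $K(\sigma_1)\le M_0/50$, we get

$$G(t)\ge t^2/5\qquad(0<t\le1).\tag{21}$$

In particular, $a\ge0$.

Take any good setting. Put $t=\sigma/\sigma_1\le2$ and $g=G(t)$, so that $v/v_1=g/t$. Let $t_0=\varepsilon_0^2/1000$.

*Case $t\ge t_0$.* We have $g/t\le1/\varepsilon_0$. If $t\le1$, then (21) gives $g/t\ge t_0/5$. If $t>1$, then (19) at $s=\sigma_1$ gives $g/t\ge\varepsilon_0$. Hence $v/v_1\in[t_0/5,\,1/\varepsilon_0]$, which is the first interval.

*Case $t<t_0$.* By (20) and (21), $|bt^2+r(t)|\le10g/\varepsilon_0$, so $g/t\ge a\varepsilon_0/11$. We show that $g/t\le16a$, which gives the second interval.

Suppose instead that $at<g/16$. Since $|r(t)|\le g/200$, it follows that

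$$g/2\le bt^2\le2g,\qquad b\ge\tfrac1{10},\qquad a\le bt/8.$$

Put $\mu=m/K(\sigma_1)=g/\varepsilon$ and $\omega=\sqrt{\mu/b}$. Then $\omega\ge3t$ and $\omega^2\le2t^2/\varepsilon_0$. On the circle $|z-i\omega|=t$ we have $|z|\le2\omega\le1$, and

$$|bz^2+\mu|\ge bt\omega,\qquad|az|\le\tfrac14bt\omega,\qquad|r(z)|\le\frac{16t^2\omega}{\varepsilon_0^2}\le0.16\,bt\omega.$$

By Rouché's theorem, $G(z)=-\mu$ at a point inside this circle. For $s=\sigma_1z$ we then have $K(s)=-m$. Since $\sigma<t_0<\varepsilon_0$,

$$|1-s|\le1+\tfrac12\sigma_1^2\omega^2+\sigma\le1+\frac{\sigma^2}{\varepsilon_0}+\sigma\le1+2\sigma<e^\delta.$$

This contradicts Lemma 1 and proves (i).

(ii) For each integer $l\ge0$, let $\mathcal J_l$ be the set of values $\lfloor\log_2c_*\rfloor$ over covered settings with $R_{\mathcal A}\ge2^{-l}\theta_*$. By (i), $|\mathcal J_l|\le C(l+1)$. If all these sets are empty, any schedule works. Otherwise $\Sigma=\sum_l2^{-l}|\mathcal J_l|$ lies in $(0,C]$, and we define

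$$\pi_j=\Sigma^{-1}\sum_{l:\,j\in\mathcal J_l}2^{-l}.$$

Take a covered setting with $R_{\mathcal A}>0$. Let $l\ge0$ be the least integer with $R_{\mathcal A}\ge2^{-l}\theta_*$. Then $R_{\mathcal A}\le C2^{-l}\theta_*$, by Theorem 2 if $l=0$ and by minimality otherwise.

For $j=\lfloor\log_2c_*\rfloor$ we have $\pi_j\ge2^{-l}/\Sigma$ and $\theta(2^j)\ge\theta_*/2$. Theorem 1 gives $R_\pi\ge2^{-l}\theta_*/(26\Sigma)$, which proves (ii). $\square$

**Corollary 1.** Let $\mathcal A$ be a stationary method satisfying Assumption 3.

(i) Suppose that $m_0=0$. Take three covered settings whose values of $c_*$ differ pairwise by a factor of at least $\Lambda\ge1$. In at least one of them, $R_{\mathcal A}\le C\Lambda^{-1/8}\theta_*$.

(ii) For any $m_0$, the universal schedule $\pi_j\propto1/(1+j^2)$ satisfies, in every covered setting,

$$\max\{\theta_*,\,R_{\mathcal A}(P)\}\le C\,(1+\ln^2c_*)\,R_\pi(P).$$

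*Proof.* If $R_{\mathcal A}\ge\eta\theta_*$ in all three settings, with $0<\eta\le1$, then two of them share an interval of Theorem 4(i). Hence $\Lambda\le C\eta^{-8}$. Together with Theorem 2, this gives (i). For (ii), keep only the term $j=\lfloor\log_2c_*\rfloor$ in (10) and use Theorem 2. $\square$

## 5. EXAMPLES

First, EXTRA with mixing matrix $I-W$ and step size $\nu$ can be written as

$$x^{k+1}=(I-W)x^k-\nu g^k-u^k,\qquad u^{k+1}=u^k+\tfrac12Wx^k.$$

For $\nu<1/M_0$, it converges on every connected network for convex $M_0$-smooth functions whose sum has a minimizer [2]. So Assumption 3 holds with $\gamma_0=m_0=0$. By Theorem 3(b), the ADMM with $c=1/\nu$ matches it up to a constant in every setting with $M\le M_0$.

Second, gradient tracking [4] can be written as

$$x^{k+1}=(I-W)x^k-\nu(u^k+g^k),\qquad u^{k+1}=(I-W)u^k-Wg^k.$$

It also reduces to gradient descent on one agent. The penalty $1/\nu$ therefore matches it on any range in which it is stable with $m_0=0$. The Chebyshev-accelerated primal method of [5] has the form (3) as well, and Theorem 2 applies on the range for which it is tuned. We do not claim that it is stable down to $m_0=0$.

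Third, stability over a range of networks cannot be dropped from Theorem 2. Take a star with $L\ge3$ agents, and let $W$ be its Laplacian divided by $L$. Its eigenvalues are $0$, $1/L$ and $1$. The recursion

$$x^{k+1}=x^k-\tfrac1M(I-LW)(I-W)g^k$$

is then centralized gradient descent. Its rate is at least $m/(2M)$, although $\gamma=1/L$. It diverges on some quadratics whenever the gossip matrix has an eigenvalue strictly between $1/L$ and $1$.

Finally, our comparisons count communication rounds. They do not count local work, and a proximal evaluation can cost more than a gradient. The lower bounds do not cover several oracle calls per iteration, conjugate-function oracles, or coefficients that depend on the agent, the time or the observed data, as in [20]. We do not know which rate profiles those methods can attain.
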